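\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\E}{\mathbb E}
\newcommand{\calD}{\mathcal D}
\newcommand{\calC}{\mathcal C}
\newcommand{\ii}{\mathrm i}

\title{Uncertainty Can Make Multi-Issue Iterative Voting\\ Cycle More Often}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simulations with at most $19$ agents, \citet{KMRX} found that uncertainty about the vote counts removes almost all cycles from iterative voting on several binary issues. We prove that the effect reverses in large electorates. The setting is that of their experiments: $n$ agents drawn from impartial culture, $p$ binary issues, a common $\ell_\infty$ uncertainty radius $r$, a truthful start, and a uniformly random scheduler. For fixed $r$ and $3\le p=o(\sqrt n)$, uncertainty multiplies the probability of never converging by a factor that tends to
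\[
\frac{(r+1)(3r+1)}{2r+1}.
\]
For two issues the factor tends to $2r+1$. When $p/\sqrt n$ tends to a positive constant, we determine the limiting probability for each fixed $r$. A single threshold on that constant separates the range where uncertainty harms convergence from the range where it helps. The reason is that, for typical preferences, uncertainty removes the traps involving any fixed number $k\ge3$ of close issues, but creates more traps involving exactly two.
\end{abstract}

\section{Introduction}

Consider a residents' association deciding whether to build a pool, a gym, and a garage. Each project has its own majority vote, and residents may revise their ballots while the poll is open. Some want the pool only if there is no gym, while others want the gym only if there is a pool. With an exact running tally, these groups can chase each other forever. The organizer might therefore publish only a rough tally, hoping that residents who cannot tell how one issue will go will stop revising their votes on another. Is this a good idea?

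\citet{KMRX} introduced a model of \emph{iterative voting} (IV) that fits this situation. Agents know each score up to an error $r$ and take \emph{local dominance improvement} (LDI) steps, one issue at a time. The case $r=0$ is \emph{best response} (BR). They showed that cycles can occur with or without uncertainty, but their experiments strongly favored the rough tally. Cycles were common for $r=0$, whereas only five of all the sampled runs with $r\ge1$ failed to converge.

Their Theorem~1, however, identifies two opposing forces. Uncertainty about the other issues takes steps away from an agent, and uncertainty about the current issue gives the agent new ones. This leads to two questions. (1) \emph{Can uncertainty make IV less likely to converge?} (2) \emph{If so, what decides which force wins?}

\subsection{Our Contribution}

We answer both questions asymptotically for the process that \citet{KMRX} simulated. Issues are binary, preferences follow impartial culture, all agents share an $\ell_\infty$ radius $r$, voting starts truthfully, and each step is chosen uniformly from those available.

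For fixed $r$ and $p=o(\sqrt n)$, the probability of never converging has order $p^2/n$, and we find its leading constant (Theorem~\ref{thm:few}). The constant is strictly increasing in $r$. For $p\ge3$, the radii $r=1,2,3$ used in the experiments make non-convergence asymptotically $8/3$, $21/5$, and $40/7$ times as likely as under BR. The same factors apply if a run is declared to cycle after a cutoff of between $n^2$ and $\exp(n^{1/11})$ rounds.

When $p\sqrt{8/(\pi n)}\to\lambda\in(0,\infty)$, the probability has a positive limit. For each fixed $r\ge1$ there is a threshold $\lambda_r<1$ such that uncertainty raises this limit for $\lambda<\lambda_r$ and lowers it for $\lambda>\lambda_r$ (Theorem~\ref{thm:many}). We also treat radii of order $\sqrt n$. With two issues, they raise the probability of non-convergence from order $1/n$ to order $1/\sqrt n$. With any fixed $p\ge3$, they let an adversarial scheduler cycle on a constant fraction of profiles (Theorem~\ref{thm:large}).

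Two results about the dynamics underlie these formulas. Call an issue \emph{live} if it is close enough for votes on it to change. First, suppose that a fixed number $k\ge3$ of issues are live, preference types are nearly evenly represented, and $1\le r=o(n)$. Then an equilibrium is always reachable (Theorem~\ref{thm:three}). Second, with exactly two live issues, the scores perform a walk on a square grid, and the fate of a run depends on whether this walk is eventually confined to the boundary. For typical profiles and fixed $r$, we compute the limiting probability of that event (Theorem~\ref{thm:last}).

\subsection{Related Work}

Iterative plurality on one issue converges under direct best responses \citep{MPRJ10}. The local dominance model and its single-issue convergence theorems are due to \citet{MLR} and \citet{Meir15}, and \citet{SD} extend them to belief functions. \citet{MPRJ17} distinguish convergence under every scheduler from reachability of an equilibrium. The closest work to ours is \citet{KMRX}, which gives the multi-issue model, examples of cycles, two sufficient conditions for convergence, and the experiments described above. We know of no earlier asymptotic analysis of its probability of convergence.

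\citet{KX21,KX24} study the average welfare of single-issue IV. We borrow their approach of conditioning on near-ties in the truthful profile, and we use an analogue of their observation that a two-way near-tie is resolved by pairwise majority. \citet{WBW} show that a synchronous single-issue dynamic converges with probability $1-O(n^{-1/2})$ under random preferences. \citet{ACSZ} and \citet{Heinrich} study convergence in games with independent random payoffs, an assumption that voting games do not satisfy.

The sinks of the majority graph on the hypercube are the \emph{hypercube Condorcet winners} of \citet{CLX}. \citet{AO} analyze Bayesian equilibria of large multi-issue elections, without dynamics. \citet{HMRZ} use local limit theorems to study majority cycles in close elections. Our analysis of the random scheduler follows the general idea of stochastic averaging (see, e.g., \citealp{HK}). We need it over a growing time horizon, and so we prove the required estimate directly.

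\section{Preliminaries}

\paragraph{Basic model.}
There are $n\ge2$ agents and $p\ge2$ binary issues, with alternatives $\calD=\{0,1\}^p$. A preference profile $P$ gives each agent a strict ranking of $\calD$. A vote profile $a$ gives each agent $j$ a vote $a_j\in\calD$, which is \emph{truthful} if it is $j$'s top alternative. The score $s^i(c)$ counts the votes for candidate $c$ on issue $i$. Each issue is decided by majority, with ties going to $0$.

\paragraph{Improvement dynamics.}
Fix an integer $r\ge0$. Agent $j$ considers possible every tuple of nonnegative integer scores that differs from the other agents' scores by at most $r$ in each coordinate. An \emph{LDI step} changes $j$'s vote on one issue so that the outcome is better for $j$ in some possible tuple and worse in none. A candidate is a \emph{possible winner} if it wins in some possible tuple once $j$'s current vote is added. An \emph{equilibrium} is a vote profile with no LDI step.

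The \emph{random scheduler} picks uniformly among all available steps. It converges almost surely if an equilibrium is reachable from every profile that it can visit. Under \emph{impartial culture}, the rankings are independent and uniform.

\begin{dfn}
$\NC(n,p,r)$ is the probability, under impartial culture and the random scheduler, that LDI dynamics from the truthful profile never reach an equilibrium.
\end{dfn}

\paragraph{Positions and live issues.}
Let $\ell=2r+1$. The \emph{position} of issue $i$ is $z^i=s^i(1)-\lfloor n/2\rfloor+r$. The following lemma makes the description of LDI steps by \citet{KMRX} explicit for our setting. The lemmas of this section are proved in Appendix~\ref{apx}.

\begin{lem}\label{lem:step}
For every agent, the set of possible winners on issue $i$ is $\{0\}$ if $z^i\le0$, is $\{1\}$ if $z^i\ge\ell$, and is $\{0,1\}$ otherwise. Changing a vote on issue $i$ to $c$ is an LDI step if and only if $z^i$ lies in $\{0,\dots,\ell\}$ both before and after the change, and the agent prefers $c$ on issue $i$ for every combination of possible winners of the other issues.
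\end{lem}

We call issue $i$ \emph{live} if $0\le z^i\le\ell$. It is \emph{uncertain} if $0<z^i<\ell$ and \emph{certain} otherwise. The set of live issues never changes, and neither do the outcomes of the remaining issues. The alternatives that agree with these outcomes form the \emph{live face} $F$ of the cube $\calD$. Let $W(a)\subseteq F$ be the product of the sets of possible winners.

\paragraph{Entries and types.}
An \emph{entry} is a pair $(j,i)$ of an agent and a live issue. Its \emph{type} is the function $g:F\to\{0,1\}$, where $g(y)$ is the candidate that $j$ prefers on issue $i$ when the other issues are as in $y$. Thus $g(y)$ does not depend on $y^i$. The entry is \emph{sincere at $y$} if $a^i_j=g(y)$. By Lemma~\ref{lem:step}, it can move to $c$ exactly when $g\equiv c$ on $W(a)$ and the move keeps $i$ live. Types are defined in the same way for any face of $\calD$ and any of its free issues.

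On a $k$-dimensional face, each issue has $2^{2^{k-1}}$ types. They are equally likely under impartial culture, because the edges of the cube along one issue are disjoint. We call $P$ \emph{$\epsilon$-regular} on the face if each type on each free issue is held by $(2^{-2^{k-1}}\pm\epsilon)n$ entries.

\paragraph{The supermajority graph.}
Let $e$ be an edge of $F$ along issue $i(e)$. Let $M_e$ be the number of agents who prefer its $1$-end minus the number who prefer its $0$-end. The \emph{supermajority graph} directs $e$ toward its $1$-end if $M_e>2r$, directs it toward its $0$-end if $M_e\le-2r$, and otherwise leaves it undirected. For $r=0$ this is the majority graph. If $\zeta_e$ is the position that $i(e)$ would have with all its entries sincere on $e$, the first two cases are $\zeta_e\ge\ell$ and $\zeta_e\le0$.

Suppose all issues other than a live issue $i$ are certain, so that they determine an edge $e$. Among the entries on $i$,
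\begin{equation}\label{eq:net}
\#\{\text{wishing to move up}\}-\#\{\text{wishing to move down}\}=\zeta_e-z^i .
\end{equation}
To \emph{settle} $i$ is to take steps on $i$ until none is left. Each entry moves at most once, and by \eqref{eq:net} the final position is the point of $[0,\ell]$ nearest to $\zeta_e$. In particular, with at most one live issue, every sequence ends within $n$ steps.

\paragraph{Random profiles.}
Fix $k_0\ge2$. We call $P$ \emph{typical} if, for every face of dimension at most $k_0$, each of the following counts is within $n^{4/5}/2$ of its expectation: the number of agents whose top lies in the face, and the number of entries with any given free issue, type, and truthful vote. There are at most $3^p$ faces, so Hoeffding's inequality gives
\begin{equation}\label{eq:typical}
\Pr[P\text{ is not typical}]\le e^{-\Omega(n^{3/5})}\qquad\text{whenever }p=O(\sqrt n).
\end{equation}

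We also need the law of the margins $M_e$ given that issues are close. For a uniformly random ranking of a $k$-dimensional face, let $\xi_e$ be $1$ if the $1$-end of $e$ is preferred and $-1$ otherwise. Let $\Sigma$ be the covariance matrix of $(\xi_e)$.

\begin{lem}\label{lem:clt}
Fix $k\ge2$, and let $n\to\infty$ with $p\ge k$ and $2^{1-p}\to\theta$. Let $F$ be a face with a set $I$ of $k$ free issues. Condition on truthful votes outside $I$ for which $(2^{k-p}+o(1))n$ agents have their top in $F$, and on truthful scores with $(2s^i(1)-n)/\sqrt n\to\alpha^i$ for $i\in I$. Then $(M_e/\sqrt n)$ converges in law to a Gaussian vector with means $\theta\alpha^{i(e)}$ and covariances $\Sigma_{ee'}-\theta^2\,\mathbf 1[i(e)=i(e')]$.
\end{lem}

For $k=2$, sign the four margins according to a cyclic orientation of the square. The limiting covariance matrix is then circulant with first row
\[
(1-\theta^2,\ -\tfrac13,\ \theta^2,\ -\tfrac13).
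\]
Its eigenvalues are $1/3$, $5/3$, and $1-2\theta^2$ (twice), so it is positive definite. Let $\gamma_p$ be the probability that the four coordinates of the centered Gaussian vector with this covariance and $\theta=2^{1-p}$ have the same sign. Let $\beta_k$ be the probability that the $k$-cube, oriented by the signs of a $N(0,\Sigma)$ vector, has no sink. Then $\gamma_p>0$ and $\gamma_p\to\beta_2>0$ as $p\to\infty$. Numerically, $\beta_2\approx0.03$.

\section{Best-Response Dynamics}

We first determine when BR dynamics are trapped. The following lemma holds for every $r$ and will be used again in Section~\ref{sec:three}. Constants in $O(\epsilon n)$ depend only on the number $k$ of live issues.

\begin{lem}\label{lem:prepare}
Let $P$ be $\epsilon$-regular on the live face, with $\ell\le\epsilon n$. Suppose all issues are certain and the outcome is $y$.
\begin{enumerate}
\item[(i)] Any set of entries on one issue that are insincere at $y$, with equally many in each direction, can be moved by LDI steps that leave all positions as they were.
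\item[(ii)] Suppose steps on issue $u$ alone can make it certain for its other candidate, giving outcome $y'$. Then we can reach a profile in which all issues are certain, the outcome is $y'$, and all but $O(\epsilon n)$ entries on each live issue $i\ne u$ are sincere at $y$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), the position is $0$ or $\ell$, so alternate an inward move with an outward move. For (ii), apply (i) to a maximal such set on each live issue $i\ne u$. By regularity, the difference in \eqref{eq:net} is $O(\epsilon n)$, and this bounds the number of insincere entries left. The steps on $u$ remain valid, and we take them last.
\end{proof}

\begin{prop}\label{prop:br}
For each $k\ge2$ there is $\epsilon>0$ such that the following holds for $r=0$ and $n\ge1/\epsilon$. Let $P$ be $\epsilon$-regular on a $k$-dimensional face $F$. If the majority graph on $F$ has a sink, then an equilibrium is reachable from every vote profile with live face $F$. Otherwise no equilibrium has live face $F$.
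\end{prop}

\begin{proof}
At an equilibrium no entry wishes to move inward, so the outcome is a sink by \eqref{eq:net}.

Now suppose there is a sink $x$, and take a profile with outcome $y$ and a step on some issue $u$. After Lemma~\ref{lem:prepare}(ii), every other live issue has at least $n/4-O(\epsilon n)>0$ entries wishing to move in each direction, since a quarter of the types have any given values at $y$ and $y'$. Any of these issues can therefore be reversed next. By induction, the outcome can follow any walk in $F$ that begins along $u$ and never uses the same issue twice in a row.

If $x\ne y$, one such walk reaches $x$: reverse $u$, then the other issues on which $x$ and $y$ differ, and then $u$ again if necessary. At $x$, settle the live issues in turn. Each returns to its position, so the result is an equilibrium.
\end{proof}

\section{Local Dominance Improvement Dynamics}

\subsection{Three or More Live Issues}\label{sec:three}

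Uncertainty creates a new kind of equilibrium, in which several uncertain issues block one another. With at least three live issues, this makes the supermajority graph irrelevant to convergence.

\begin{thm}\label{thm:three}
For each $k\ge3$ there is $\epsilon>0$ such that the following holds whenever $r\ge1$ and $2r+1\le\epsilon n$. If $P$ is $\epsilon$-regular on a $k$-dimensional face $F$, then an equilibrium is reachable from every vote profile with live face $F$.
\end{thm}

\begin{proof}
Suppose not. Then there is a set $\calC$ of profiles with live face $F$ that is strongly connected, is closed under LDI steps, and contains no equilibrium. An entry of constant type has no step in $\calC$, because such a step could never be undone.

\underline{(Part 1: pushes.)}
A \emph{push} is a sequence of steps on one issue that either makes an uncertain issue certain, or makes a certain issue certain for its other candidate. We claim that every $a\in\calC$ admits a push.

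Follow an infinite sequence $a(t)$ from $a$, and fix $y\in W(a)$. As long as $W(a(t))\supseteq W(a)$, each step makes an entry sincere at $y$. The inclusion must therefore fail at some first time, through a step on some issue $i$. Stop there and delete all steps on other issues. The steps on $i$ remain valid, since they now face a subset of the possible winners that they faced before. They form a push.

\underline{(Part 2: making all issues certain.)}
Choose $a\in\calC$ with the fewest uncertain issues, and suppose some issue $u$ is uncertain. By minimality, a push from $a$ reverses a certain issue $i$, giving a profile $a'$ with the same votes on $u$. For small $\epsilon$, at least $2\ell$ entries on $u$ have the type $g(y)=y^i$. At least $\ell$ of them have the same vote $c$. In one of $a$ and $a'$, issue $i$ is certain for $1-c$. From that profile these entries can move until $u$ is certain, contradicting minimality. Hence all issues are certain in $a$.

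\underline{(Part 3: reaching an equilibrium.)}
Let $y$ be the outcome of $a$. Say that a push reverses issue $1$, giving $y'$, and apply Lemma~\ref{lem:prepare}(ii). Call an entry on a live issue $i\ne1$ \emph{firm} if its type is constant on $F'=\{x\in F:x^1\ne y^1\}$. Let $b=2^{-2^{k-2}-1}$, so that $b\le1/8$. All but $O(\epsilon n)$ entries on $i$ vote $g(y)$. Hence, in each direction, the entries on $i$ that are insincere at $y'$ consist of
\[
bn+O(\epsilon n)\text{ firm entries}\quad\text{and}\quad(\tfrac14-b)n+O(\epsilon n)\text{ others}.
\]
Reserve one firm entry that wishes to move inward. For small $\epsilon$, the remaining insincere firm entries can be completed by non-firm ones to a set with equally many entries in each direction. Move this set by Lemma~\ref{lem:prepare}(i). Do the same on every live issue $i\ne1$.

Finally, move the reserved entries one after another. These steps are valid because the possible outcomes stay within $F'$. Since $r\ge1$, every live issue other than $1$ is now uncertain. On these issues only firm entries could move, and they all vote as they prefer. On issue $1$ only entries of constant type could move, which is impossible in $\calC$. We have found an equilibrium in $\calC$, a contradiction.
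\end{proof}

\subsection{Two Live Issues}

With two live issues, the position $z$ moves on the grid $\Gamma=\{0,\dots,\ell\}^2$. The boundary $\partial$ of the grid has $4\ell$ points, and its four sides correspond to the edges of the square $F$. An entry of constant type whose vote differs from that constant has a pending \emph{correction}. Corrections are the only steps that can be taken on one issue while the other is uncertain. Each can be made once, and no new ones arise.

\begin{ex}
Let $p=3$, and suppose the third issue is not live and has outcome $0$. An agent may rank $(0,0,1)$ first and yet prefer $(1,c,0)$ to $(0,c,0)$ for both values of $c$. In the truthful profile, this agent has a pending correction on the first issue.

If $p=2$ and both issues are live, every agent's top lies in $F$. The truthful profile then has no pending corrections.
\end{ex}

\begin{lem}\label{lem:two}
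Suppose exactly two issues are live and no correction is pending. If $z\notin\partial$, the profile is an equilibrium. If $z\in\partial$, then $z$ stays in $\partial$, and an equilibrium is reachable if and only if the supermajority graph on $F$ is not a directed $4$-cycle.
\end{lem}

\begin{proof}
A step on one issue requires the other to be certain. Hence interior positions are equilibria and $\partial$ is closed under steps. If the graph is a directed $4$-cycle, then every point of $\partial$ lies on a side of which it is not the head. By \eqref{eq:net}, a step along that side is available.

Otherwise, settle the issue along a side containing $z$. If this side is undirected, the issue ends uncertain and we are at an equilibrium. If it is directed, we arrive at its head, and we settle the other side at that corner. This gives an equilibrium unless that side is directed away from the corner, in which case we arrive at the next corner and repeat. The procedure stops because the four sides are not directed cyclically.
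\end{proof}

It remains to find where the last correction leaves the position.

\begin{thm}\label{thm:last}
Fix $r\ge0$. Suppose $p\ge3$, $P$ is typical, and exactly two issues are live in the truthful profile. Under the random scheduler from that profile, the following hold as $n\to\infty$, uniformly in $p$ and $P$.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, all corrections are made within $n^2$ rounds.
\item[(ii)] The position after the last correction lies in $\partial$ with probability
\[
\nu_r+o(1),\qquad\text{where }\ \nu_r=\frac{3r+1}{(r+1)(2r+1)}.
\]
\item[(iii)] Given that it lies in $\partial$, the run lasts more than $\exp(n^{1/11})$ rounds with probability $1-o(1)$.
\end{enumerate}
The conclusion of (iii) also holds if $p=2$, $P$ is typical, and the truthful position lies in $\partial$.
\end{thm}

The number $\nu_r$ is the probability that a uniformly random directed edge of $\Gamma$ ends in $\partial$. For $r=1$, for instance, $32$ of the $48$ directed edges do. The idea is that late corrections are so rare that the other entries randomize the position along $\partial$ between any two of them. If their directions are independent and uniform, the corrections perform a simple random walk on the grid with $\partial$ contracted to one vertex.

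The difficulty lies in the directions. A correction is blocked while $z$ is on the side toward which it points. A surplus of corrections in one direction pushes $z$ toward that side and so tends to preserve itself. We show that this feedback has vanishing total effect during the whole period in which the number of corrections falls from order $n$ to zero. The proof is in Appendix~\ref{apx:last}.

\section{The Probability of Non-Convergence}

Define
\[
\kappa(r)=(r+1)^2\nu_r=\frac{(r+1)(3r+1)}{2r+1},
\qquad
\kappa_p(r)=\begin{cases}2r+1&\text{if }p=2,\\ \kappa(r)&\text{if }p\ge3.\end{cases}
\]
These functions equal $1$ at $r=0$ and are strictly increasing in $r$.

\begin{thm}\label{thm:few}
Fix $r\ge0$, and let $n\to\infty$ with $2\le p=o(\sqrt n)$. Then
\[
\NC(n,p,r)\sim\kappa_p(r)\binom p2\frac{8\gamma_p}{\pi n},
\qquad\text{and hence}\qquad
\frac{\NC(n,p,r)}{\NC(n,p,0)}\sim\kappa_p(r).
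\]
If $n^2\le t_n\le\exp(n^{1/11})$, the probability that the run lasts more than $t_n$ rounds is asymptotic to $\kappa_p(r)\binom p2\frac{8}{\pi n}$.
\end{thm}

\begin{proof}
Truthful votes on different issues are independent. The number $K$ of live issues is therefore binomial with parameters $p$ and
\[
q\sim(2r+2)\sqrt{2/(\pi n)}=(r+1)\sqrt{8/(\pi n)},
\]
and the live positions are asymptotically uniform. Since $pq\to0$, we have $\Pr[K=2]\sim\binom p2q^2$ and $\Pr[K\ge3]=o(\Pr[K=2])$. Runs with $K\le1$ end within $n$ rounds, and atypical profiles are negligible by \eqref{eq:typical}.

Given $K=2$, condition on the set of live issues, on their positions, and on the truthful votes on the other issues. These data determine $F$. Passing to a subsequence, assume that $2^{1-p}$ converges. Outside a negligible event covered by \eqref{eq:typical}, Lemma~\ref{lem:clt} applies with $\alpha=0$. It holds along every sequence of such conditionings, and hence uniformly over them. As $2r=o(\sqrt n)$, the supermajority graph is a directed $4$-cycle with conditional probability $\gamma_p+o(1)$.

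Let $p\ge3$. Theorem~\ref{thm:last} is uniform in $P$, so together with Lemma~\ref{lem:two} it gives
\begin{equation}\label{eq:two}
\Pr[\text{the run never converges}\mid K=2]=\gamma_p\nu_r+o(1).
\end{equation}
For $p=2$ there are no corrections, and $\nu_r$ is replaced by $|\partial|/|\Gamma|=(2r+1)/(r+1)^2$. Multiplying by $\Pr[K=2]$ proves the first claim.

For the second, use parts (i) and (iii) of Theorem~\ref{thm:last}. Up to conditional probability $o(1)$, the run exceeds $t_n$ rounds exactly when the position is in $\partial$ once no correction is pending. This holds whatever the supermajority graph is, so the factor $\gamma_p$ disappears.
\end{proof}

With more issues, three or more are often live, and Theorem~\ref{thm:three} begins to work in favor of uncertainty.

\begin{thm}\label{thm:many}
Fix $r\ge1$, and let $n\to\infty$ with $p\sqrt{8/(\pi n)}\to\lambda\in(0,\infty)$. Then
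\[
\NC(n,p,0)\to e^{-\lambda}\sum_{k\ge2}\beta_k\frac{\lambda^k}{k!},
\qquad
\NC(n,p,r)\to\kappa(r)\,\beta_2\,\frac{\lambda^2}{2}\,e^{-(r+1)\lambda}.
\]
There is a number $\lambda_r\in(0,\ln\frac83]$ such that the second limit exceeds the first for $\lambda<\lambda_r$ and is smaller than the first for $\lambda>\lambda_r$.
\end{thm}

\begin{proof}
The number $K$ converges in law to a Poisson variable, with mean $\lambda$ for radius $0$ and mean $(r+1)\lambda$ for radius $r$. It thus suffices to treat each fixed value $K=k\ge2$. By \eqref{eq:typical} with $k_0=k$, we may assume that $P$ is typical, and hence $o(1)$-regular on $F$.

For radius $0$, Proposition~\ref{prop:br} shows that, almost surely, the run fails to converge exactly when the majority graph has no sink. Conditioning as in the previous proof, Lemma~\ref{lem:clt} with $\theta=0$ gives this event the limiting probability $\beta_k$. For radius $r$, the case $k\ge3$ contributes nothing by Theorem~\ref{thm:three}. The case $k=2$ is given by \eqref{eq:two}, whose proof only needs $p=O(\sqrt n)$.

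The ratio of the second limit to the first is
\[
\kappa(r)e^{-r\lambda}\Big/\Big(1+\sum_{k\ge3}\frac{2\beta_k}{\beta_2\,k!}\lambda^{k-2}\Big).
\]
It is continuous and strictly decreasing in $\lambda$, and tends to $\kappa(r)>1$ as $\lambda\to0$. We have $\kappa(1)=8/3$ and $\kappa(r)\le\frac32(r+1)\le(8/3)^r$ for $r\ge2$. The ratio is therefore at most $1$ at $\lambda=\ln\frac83$.
\end{proof}

The experiments plotted by \citet{KMRX} have $p=5$ and $n\le19$, so that $p\sqrt{8/(\pi n)}>1.8$. A limit theorem proves nothing at such sizes, but these values do lie on the side of the threshold where uncertainty helps.

Finally, we let the radius grow with the electorate.

\begin{thm}\label{thm:large}
Assume impartial culture and a truthful start, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $r=O(\sqrt n)$, then $\NC(n,2,r)=\Theta((r+1)/n)$. This is also the probability that no scheduler can reach an equilibrium.
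\item[(ii)] Fix $p\ge3$, and let $r/\sqrt n\to\rho\in(0,\infty)$. Put $q=\Pr[|Z|\le2\rho]$ for a standard normal $Z$. The probability that some LDI sequence is infinite tends to
\[
1-(1-q)^p-pq(1-q)^{p-1}-q^p .
\]
For $r=0$, that probability is $O(1/n)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma~\ref{lem:two}, both probabilities equal the probability that the truthful position is in $\partial$ and the supermajority graph is a directed $4$-cycle. Each of the $4\ell$ boundary positions has probability $\Theta(1/n)$. Given any one of them, the probability of a $4$-cycle is bounded away from zero. Indeed, pass to a subsequence along which $r/\sqrt n$ and the scaled scores converge. The Gaussian limit in Lemma~\ref{lem:clt} is nondegenerate, so it gives positive mass to every translated orthant.

(ii) Each issue is live with probability tending to $q$, independently of the others. With at most one live issue, all sequences are finite, which also gives the bound for $r=0$. If all $p$ issues are live, then with probability $1-o(1)$ they are all uncertain. Every agent's top is then a possible outcome, so the truthful profile is an equilibrium.

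Suppose that between $2$ and $p-1$ issues are live, including issues $1$ and $2$. An agent's top may lie outside $F$, so every combination of type and truthful vote has positive probability. In a typical profile, each is held by $\Omega(n)>\ell$ entries. Use entries of constant type $0$ to bring $z^1$ and $z^2$ to $0$. Now take $\ell$ entries on issue $1$ of type $1-y^2$ and $\ell$ entries on issue $2$ of type $y^1$, all voting $0$. The first group can move up, then the second up, then the first down, and then the second down. This is a cycle, of the same shape as Example~6 of \citet{KMRX}.
\end{proof}

For $p=5$ and $q=3/5$, the limit in (ii) exceeds $0.83$.

\section{Discussion and Open Questions}

A fixed radius $r$ makes each issue about $r+1$ times as likely to be live, and so makes each pair of issues about $(r+1)^2$ times as likely to be live. For $p\ge3$, mutual blocking then ends all but a fraction $\nu_r$ of the runs on such a pair. Since $\nu_r$ is only of order $1/r$, the first effect wins when live pairs are rare. Uncertainty helps once there are enough issues for a third one to be live with substantial probability. For fixed $p$ and $r$, convergence remains very likely in a large electorate, but it is likeliest when the tally is exact.

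Several questions remain. First, our results are asymptotic, and we do not know the electorate size at which the reversal begins for, say, $p=5$ and $r=1$. Second, for $p\ge3$ we have analyzed the random scheduler only for fixed $r$. Its behavior for $r$ of order $\sqrt n$ is open. Third, impartial culture makes the four directions of correction equally common. Other preference distributions would bias the walk on the grid, and it would be useful to know which of them make a rough tally beneficial.

\appendix

\section{Deferred Proofs}\label{apx}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $x$ agents other than $j$ vote $1$ on issue $i$, and put $m=2x-(n-1)$. Over the tuples that $j$ considers possible, the lead of candidate $1$ before $j$'s vote takes every integer value in $[m-2r,m+2r]$. Nonnegativity of scores may remove values of absolute value greater than $n$, but as $n\ge2$ this affects nothing below.

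After adding $j$'s vote, candidate $1$ can win if and only if $2s^i(1)-n+2r\ge1$, which means $z^i\ge1$. Candidate $0$ can win if and only if $2s^i(1)-n-2r\le0$, which means $z^i\le2r$.

Agent $j$ is pivotal when the lead is $0$ or $1$. This is possible if and only if $-2r\le m\le2r+1$, that is, $|x-\lfloor n/2\rfloor|\le r$. Equivalently, both of $j$'s votes give positions in $\{0,\dots,\ell\}$. The possible tuples form a product over the issues, so a pivotal lead can be combined with any possible winners elsewhere. Since preferences are strict, the description of LDI steps follows. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}

We use Fourier inversion for conditional laws, as in \citet{Bartlett}. First condition only on the truthful votes outside $I$. The agents remain independent. For agent $j$, let $X_j\in\{\pm1\}^I$ encode the truthful vote on $I$, and let $\xi_j$ be the vector of edge signs. Then $X_j$ is uniform, and $\xi_j$ has mean zero and covariance $\Sigma$.

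If $j$'s top is outside $F$, then $X_j$ and $\xi_j$ are independent. If it is in $F$, then given the top, $\xi_{j,e}$ has mean zero unless the top is an end of $e$. Hence $\E[\xi_{j,e}X_j^i]=2^{1-k}\mathbf 1[i=i(e)]$. Averaged over all agents, this covariance tends to $\theta\,\mathbf 1[i=i(e)]$.

Fix a real vector $u$ indexed by the edges, and put
\[
\phi_j(x)=\E\exp\big(\ii\langle x,X_j\rangle/2+\ii\langle u,\xi_j\rangle/\sqrt n\big).
\]
Let $S$ be the event that the scores on $I$ equal the prescribed vector $s$. Then
\[
\E\big[e^{\ii\langle u,M\rangle/\sqrt n}\,\mathbf 1_S\big]
=\frac1{(2\pi)^k}\int_{[-\pi,\pi]^k}e^{-\ii\sum_i x_i(s^i-n/2)}\prod_j\phi_j(x)\,dx .
\]
Express $1-|\phi_j(x)|^2$ using two independent copies of $(X_j,\xi_j)$, and apply $\sin^2(A+B)\ge\frac12\sin^2A-B^2$. For each $i$, the two copies of $X_j$ differ in coordinate $i$ alone with probability $2^{-k}$. This gives $1-|\phi_j(x)|^2\ge c|x|^2-O(1/n)$ on the domain of integration, with $c>0$.

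Substitute $x=w/\sqrt n$. The integrand is then $O(e^{-c|w|^2/2})$, and by Taylor expansion it converges pointwise to
\[
\exp\Big(-\tfrac{\ii}2\langle w,\alpha\rangle-\tfrac18|w|^2-\tfrac\theta2\langle w,\bar u\rangle-\tfrac12u^{\top}\Sigma u\Big),
\qquad \bar u_i=\sum_{e:\,i(e)=i}u_e .
\]
Apply dominated convergence and divide by the same formula for $u=0$. The conditional characteristic function tends to $\exp\big(\ii\theta\langle\bar u,\alpha\rangle-\frac12u^\top\Sigma u+\frac12\theta^2|\bar u|^2\big)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:last}}\label{apx:last}

Throughout, implicit constants depend only on $r$, and $T=(\ln n)^2$.

\paragraph{The chain.}
Let each available step occur at rate $1$ in continuous time. The sequence of steps then has the law of the random scheduler. Let $d$ range over the four unit directions of $\Gamma$, and let $N_d$ be the number of pending corrections in direction $d$. An entry of nonconstant type is insincere for exactly one outcome $b$ of the other live issue. We put it in \emph{class} $(d,b)$ if changing its vote moves $z$ by $d$, and we let $C_{d,b}$ be the size of this class. Define
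\[
U_d=\{v\in\Gamma:v+d\in\Gamma\},\qquad
U_{d,b}=\{v\in U_d:\text{the coordinate of $v$ orthogonal to $d$ is }b\ell\}.
\]
Thus $\Gamma\setminus U_d$ is a side, and $U_{d,b}$ consists of $\ell$ points of $\partial$. The triple $(z,N,C)$ is a Markov chain with two kinds of transition, each moving $z$ to $z+d$:
\begin{itemize}
\item at rate $N_d\,\mathbf 1[z\in U_d]$, the counter $N_d$ decreases by one;
\item at rate $C_{d,b}\,\mathbf 1[z\in U_{d,b}]$, one entry passes from class $(d,b)$ to class $(-d,1-b)$.
\end{itemize}
We allow any initial state in which the counters of each issue sum to at most $n$. Both kinds of transition conserve
\begin{equation}\label{eq:cons}
C_{d,b}+C_{-d,1-b}\qquad\text{and}\qquad\langle z,d\rangle+(N_d+C_{d,b})-(N_{-d}+C_{-d,b}).
\end{equation}

Let $\tau_v(t)$ be the time spent at $v$ up to time $t$, and let $A_d(t)=\sum_{v\in U_d}\tau_v(t)$. We realize the corrections by giving each an independent exponential \emph{threshold} of mean $1$. A correction in direction $d$ is made when $A_d$ reaches its threshold. Opposite sides are disjoint, so
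\begin{equation}\label{eq:A}
A_d(t)+A_{-d}(t)\ge t,\qquad |A_d(t)-A_{d'}(t)|\le(\ell+1)\max_{v,w\in\partial}|\tau_v(t)-\tau_w(t)|.
\end{equation}

Call a state \emph{$\eta$-balanced} if $|C_{d,b}-n/8|\le\eta n$ and $|N_d-N_{d'}|\le\eta n$ for all $d,d',b$. The truthful state of a typical profile is $n^{-1/5}$-balanced. To see this, fix a square $F$. Reflecting both of its free coordinates in $\calD$ preserves each nonconstant type and reverses the truthful vote, so $\E C_{d,b}=n/8$. An agent with top in $F$ has no correction, and for any other agent the type and the vote are independent and uniform. Hence $\E N_d=(1-2^{2-p})n/8$, which is at least $n/16$ when $p\ge3$.

\begin{lem}\label{lem:balance}
Let $\eta\in\{n^{-1/5},n^{-1/6}\}$. Uniformly over $\eta$-balanced initial states, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] There are $O(nT)$ steps by time $T$. For all $t\le T$, all $v,w\in\partial$, and all $d,b$,
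\[
|\tau_v(t)-\tau_w(t)|=O(\eta T),\qquad |C_{d,b}(t)-n/8|=O(\eta Tn).
\]
\item[(ii)] If initially $N=0$ and $z\in\partial$, the chain makes more than $\exp(n^{1/11})$ steps.
\end{enumerate}
\end{lem}

\begin{proof}
\underline{(Part 1: concentration.)}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that the empirical distribution function of $N$ independent samples deviates from the true one by more than $x$ somewhere with probability at most $2e^{-2Nx^2}$. Applied to the thresholds, it shows that with probability $1-o(1)$,
\begin{equation}\label{eq:dkw}
|N_d(t)-N_d(0)e^{-A_d(t)}|\le n^{2/3}\qquad\text{for all }t\text{ and }d.
\end{equation}

Cut time into blocks of length $h=n^{-1/2}$, numbered from $0$. Fix a block, a point $v$, and a counter. Let $X$ count the steps from $v$ in the block that decrease this counter, and let $\Lambda\le nh$ be the integral of their rate. We have $\E\exp(uX-(e^u-1)\Lambda)\le1$, and $e^u-1-u\le u^2$ for $|u|\le1$. Taking $u=\pm n^{-1/5}/2$ gives
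\begin{equation}\label{eq:mart}
\Pr\big[|X-\Lambda|>n^{3/10}\big]\le2\exp(-n^{1/10}/4).
\end{equation}
We may thus assume \eqref{eq:dkw}, and that no deviation \eqref{eq:mart} occurs in a block meeting $[0,T]$. Each such block then has $O(\sqrt n)$ steps, so each counter changes by $O(\sqrt n)$ within it. Note that $n^{3/10}\le\eta nh$. The rest of the proof of (i) is deterministic.

Let $\mu_m(v)$ be the fraction of block $m$ spent at $v$, and put
\[
\delta_m=\max_{v,w\in\partial}|\mu_m(v)-\mu_m(w)|,\qquad\Delta_m=h\sum_{m'<m}\delta_{m'}.
\]
We argue by induction. The hypothesis is that $\Delta\le1$ and all $C_{d,b}\ge n/16$ at the start of each of the blocks $0,\dots,m$.

\underline{(Part 2: occupation of the boundary.)}
Let $\omega(v,w)$ be the rate at which $z$ would jump from $v$ to $w$ with the counters at the start of block $m$. On an edge contained in a side, the two rates are $N_d+C_{d,b}$ and $N_{-d}+C_{-d,b}$. They are at least $n/16$, and by \eqref{eq:cons} they differ by $O(\eta n)$. On any other edge they are $N_d$ and $N_{-d}$. At time $mh$, \eqref{eq:A} gives $|A_d-A_{-d}|=O(\Delta_m)$ and $A_{\pm d}\ge mh/2-O(1)$. With \eqref{eq:dkw}, we obtain for every edge
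\[
|\omega(v,w)-\omega(w,v)|=O(n\epsilon_m),\qquad\text{where }\epsilon_m=\eta+e^{-mh/2}\Delta_m .
\]

The number of jumps from $v$ to $w$ in block $m$ is $h\mu_m(v)\omega(v,w)+O(\eta nh)$. For any $S\subseteq\Gamma$, the numbers of exits from $S$ and entrances to $S$ differ by at most one. Therefore
\[
\sum_{x\in S,\ x'\notin S}\omega(x,x')\big(\mu_m(x)-\mu_m(x')\big)=O(n\epsilon_m).
\]
Take an edge $vw$ contained in a side with $\mu_m(v)>\mu_m(w)$, and let $S=\{x:\mu_m(x)\ge\mu_m(v)\}$. All terms of the sum are nonnegative and $\omega(v,w)\ge n/16$, so $\mu_m(v)-\mu_m(w)=O(\epsilon_m)$. These edges connect $\partial$, and hence $\delta_m\le B\epsilon_m$ for a constant $B$. It follows that
\[
\Delta_{m+1}\le\big(1+Bhe^{-mh/2}\big)\Delta_m+Bh\eta .
\]
The same holds for the earlier blocks, and $\sum_{m\ge0}he^{-mh/2}\le3$. Thus
\begin{equation}\label{eq:Delta}
\Delta_{m+1}\le Be^{3B}\eta\,(m+1)h=O(\eta T).
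\end{equation}

\underline{(Part 3: the classes.)}
Let $V_m$ be the value of $C_{d,b}-C_{-d,1-b}$ at the start of block $m$. The sets $U_{d,b}$ and $U_{-d,1-b}$ each consist of $\ell$ boundary points, so
\begin{align}
V_{m+1}&=V_m-2h\,C_{d,b}\,\mu_m(U_{d,b})+2h\,C_{-d,1-b}\,\mu_m(U_{-d,1-b})+O(\eta nh)\notag\\
&=\big(1-2h\mu_m(U_{d,b})\big)V_m+O\big(nh(\delta_m+\eta)\big).\label{eq:V}
\end{align}
The coefficient of $V_m$ lies in $[0,1]$. Summing over blocks and using \eqref{eq:Delta} gives $|V_{m+1}|=O(\eta Tn)$. By \eqref{eq:cons}, every $C_{d,b}$ is within $O(\eta Tn)$ of $n/8$ at the start of block $m+1$. The constants do not depend on $m$, and $\eta T\to0$, so the induction continues for large $n$. Within a block, occupation times change by at most $h$ and counters by $O(\sqrt n)$. This proves (i).

\underline{(Part 4: long runs.)}
By \eqref{eq:mart}, we may assume that no deviation occurs in the first $\lceil\exp(n^{1/11})\rceil+1$ blocks. When $N=0$, Part~2 needs neither \eqref{eq:dkw} nor the bound on $\Delta$. It gives $\delta_m=O(\eta)$ as long as all $C_{d,b}\ge n/16$. Since $z$ stays in $\partial$, we have $\mu_m(U_{d,b})=1/4+O(\eta)$, and \eqref{eq:V} becomes
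\[
V_{m+1}=(1-h/2)V_m+O(\eta nh).
\]
By induction, $|V_m|=O(\eta n)$ and all $C_{d,b}\ge n/16$ throughout these blocks. The integrated rate of steps in each block is then $\Omega(\sqrt n)$, so each block contains a step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Apply Lemma~\ref{lem:balance}(i) with $\eta=n^{-1/5}$. By \eqref{eq:A}, with probability $1-o(1)$,
\begin{equation}\label{eq:sync}
\sup_{t\le T}\max_{d,d'}|A_d(t)-A_{d'}(t)|=o(1)\qquad\text{and}\qquad A_d(T)\ge T/2-o(1).
\end{equation}
With probability $1-o(1)$, all thresholds are below $2\ln n$. All corrections are then made by time $T$, and hence within $O(nT)\le n^2$ rounds. This proves (i).

Up to time $T$ we also have $|C_{d,b}-n/8|\le n^{5/6}$. So every state in this period with a bounded number of pending corrections is $n^{-1/6}$-balanced. Applying Lemma~\ref{lem:balance}(ii) at the last correction, or at time $0$ if $p=2$, proves (iii) and the final assertion. Part (ii) is immediate for $r=0$, where $\Gamma=\partial$. Assume now that $r\ge1$.

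\underline{(Part 1: the last directions.)}
Fix an integer $L$, and let $\sigma$ be the first time at which exactly $L$ corrections are pending. The gap between the $L$-th and $(L+1)$-th largest thresholds is exponential with rate $L$, whatever $n$ is. By \eqref{eq:sync}, with probability $1-o(1)$ the corrections pending at $\sigma$ are those with the $L$ largest thresholds. The latter form a uniformly random $L$-subset of the initial corrections, and each direction has a share $1/4+o(1)$ of the initial corrections. List the directions pending at $\sigma$ in uniformly random order as $d_1,\dots,d_L$. This sequence converges in law to $L$ independent uniform directions.

\underline{(Part 2: one correction.)}
Contract $\partial$ to a single state. For each direction $d$, define a stochastic matrix $Q_d$ on the contracted grid as follows. An interior point $v$ moves to $v+d$. From $\partial$, choose $v$ uniformly among the $3\ell-1$ points of $\partial\cap U_d$ and move to $v+d$.

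Write $|N|=\sum_dN_d$. We claim that, uniformly over $n^{-1/6}$-balanced states with $1\le|N|\le L$, the next correction has direction $d$ and leads to the contracted state $w$ with probability
\begin{equation}\label{eq:one}
\frac{N_d}{|N|}\,Q_d(z,w)+o(1).
\end{equation}
This is exact in the interior, where the available steps are precisely the corrections.

Let $z\in\partial$. Until the next correction, the chain agrees with an auxiliary chain started from $(z,0,C)$. The next correction is made from $v\in\partial\cap U_d$ in direction $d$ with probability
\[
\E\int_0^\infty N_d\exp\Big(-\sum_{d'}N_{d'}A_{d'}(t)\Big)\,d\tau_v(t),
\]
where $\tau$ and $A$ belong to the auxiliary chain. That chain stays in $\partial$, so Lemma~\ref{lem:balance}(i) gives $\tau_v(t)\to t/(4\ell)$ in probability, uniformly on bounded intervals. The contribution of $[0,t_0]$ therefore tends to
\[
\int_0^{t_0}N_d\exp\Big(-|N|\,\frac{3\ell-1}{4\ell}\,t\Big)\frac{dt}{4\ell}.
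\]
As $t_0\to\infty$, this tends to $N_d/(|N|(3\ell-1))$. These numbers sum to one over all pairs $(d,v)$, so they are also the limits of the full probabilities. This proves \eqref{eq:one}.

Apply \eqref{eq:one} and the strong Markov property at $\sigma$ and at the next $L-1$ corrections. The probability in (ii) equals
\begin{equation}\label{eq:prod}
\E\big[(Q_{d_1}\cdots Q_{d_L})(z(\sigma),\partial)\big]+o(1).
\end{equation}

\underline{(Part 3: mixing.)}
The position $z(\sigma)$ may depend on the pending directions, so we show that the product in \eqref{eq:prod} forgets its starting point. We have $Q_d(\partial,\partial)=2\ell/(3\ell-1)\ge2/3$, and an interior point reaches $\partial$ within $2r$ moves in a fixed direction. Hence every row of $Q_d^{2r}$ puts mass at least $(2/3)^{2r}$ on $\partial$.

Split the sequence $d_1,\dots,d_L$ into $\lfloor L/(2r)\rfloor$ consecutive groups of length $2r$ and a remainder. Let $G$ count the groups consisting of a single direction. Any two rows of $Q_{d_1}\cdots Q_{d_L}$ are within total variation distance $(1-(2/3)^{2r})^G$. For independent uniform directions, the expectation $e_L$ of this bound tends to $0$ as $L\to\infty$. Therefore, for any fixed distribution $\nu$, expression \eqref{eq:prod} is within $e_L+o(1)$ of $(\nu\bar Q^L)(\partial)$, where $\bar Q=\frac14\sum_dQ_d$.

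Choose $\nu$ with weight proportional to $1$ at each interior point and to $3\ell-1$ at $\partial$. Then $\nu(v)\bar Q(v,w)$ is proportional to the number of directed grid edges from $v$ to $w$. This number is symmetric in $v$ and $w$, so $\nu$ is stationary. Letting $n\to\infty$ and then $L\to\infty$, the probability in (ii) tends to
\[
\nu(\partial)=\frac{3\ell-1}{(\ell-1)^2+3\ell-1}=\frac{3\ell-1}{\ell(\ell+1)}=\frac{3r+1}{(r+1)(2r+1)}.\qedhere
\]
\end{proof}

\end{document}
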